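# Prepaid Fine-Tuning Games: When Manipulating the Bargain Improves the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fine-tuning game of Laufer, Kleinberg and Heidari, a generalist and domain specialists bargain over revenue shares and then invest in a model. The standard bargaining solutions favor firms with low costs, and a firm can lower its marginal cost by paying for compute in advance. We ask what happens when every firm may do so before the bargain. We assume that revenue equals performance, that each firm's cost depends only on its own improvement, and that prepayment contracts are public, binding and fairly priced.

With one specialist and polynomial costs of a common exponent $k\ge2$, Nash and egalitarian bargaining each yield a unique pure equilibrium. Both firms prepay, performance rises, and both are strictly better off. Under the utilitarian solution, prepayment can lower total surplus.

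With any number of specialists and superquadratic costs, one Pareto-optimal rule makes the first best the unique pure equilibrium outcome. For a common exponent $k>2$, it is the rule that maximizes the product of the domain performances. It is the only efficient rule among continuous, interior rules whose shares can be inferred from the investments. For quadratic costs no rule in that class is efficient, but explicit rules come arbitrarily close.

## 1 Introduction

A general-purpose AI model is usually built by one firm and adapted by others. Laufer, Kleinberg and Heidari [1] describe this process as a *fine-tuning game*, in which the firms agree on revenue shares and then invest. Each firm pays all of its own cost and keeps only part of the return, so the firms invest too little. With two firms and equal quadratic costs, every bargain loses at least a quarter of the available surplus.

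The bargaining solutions in [1] are functions of the firms' cost coefficients, which are taken as given. Yet a firm can change its coefficient without changing its technology, by paying a cloud provider up front for a lower price per unit of compute. At the bargaining table that payment is sunk. The firm appears more productive and receives a larger share.

This paper asks **what each bargaining solution delivers once firms can buy a better position in this way**. One might expect a wasteful race. However, a firm that buys cheap compute to win a larger share will then use more compute. The race therefore works against underinvestment, and the bargaining solution sets its strength.

We first study one specialist, with costs $c_vx^k$ for a common $k\ge2$. Under Nash or egalitarian bargaining, prepayment strictly benefits both firms at every cost ratio (Theorem 3.1). For quadratic costs the same holds under Kalai–Smorodinsky bargaining, while the solution that maximizes total utility can backfire (Proposition 3.2).

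We then allow $n$ specialists. For superquadratic costs, one rule makes the two distortions cancel exactly (Theorem 4.1), and it is the only rule that does so in a broad class (Theorem 4.2). With one specialist and a common $k>2$, it is the *maximum-performance* rule, which [1] introduces only as a benchmark. For quadratic costs, rules in that class can approach the first best but cannot always attain it (Theorem 4.3).

### 1.1 Related Work

**Fine-tuning games.** Later work studies safety regulation [2], openness regulation [3] and publicly funded compute subsidies [4]. To our knowledge, the manipulation of the bargain through a firm's own costs has not been studied in this game. Our efficiency results require no subsidy.

**Manipulating a bargain.** Crawford and Varian [5] and Sobel [6] study bargainers who distort their utilities. Commitment through a public contract with a third party is the idea behind strategic delegation [7]. Closest to our question are countries that choose costly technologies before negotiating [8], and teammates who sabotage one another to obtain better pay [9]. Manipulation wastes resources in those two models. We find conditions under which it is a Pareto improvement, and a rule under which it removes all inefficiency.

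**Incentives in teams.** Holmström [10] shows that balanced sharing conflicts with efficient effort and that a third party can help. Our suppliers play that role, but no firm is required to use one. Sen [11] shows that payment in proportion to work is efficient under constant returns, and this observation is the last step of Theorem 4.1. In our game, shares are fixed before any work is done.

**Proportional shares.** Dasaratha, Golub and Shah [12] find that optimal equity shares are proportional to efforts in a networked team with one output and fixed quadratic costs. Nash products have related proportionality properties in markets [13] and in the funding of public projects [14]. We obtain such a property for many outputs with a common input, and we let the firms choose the costs to which the rule responds.

## 2 A Model of Prepayment

**Firms.** The generalist $G$ has index $0$, and the specialists $D_1,\dots,D_n$ have indices $1,\dots,n$. The generalist builds a model of performance $\alpha_0=x_0$. Specialist $i$ raises it to $\alpha_i=x_0+x_i$, and domain $i$ earns revenue $\alpha_i$. Firm $v$'s investment thus reaches $N_v$ domains, where $N_0=n$ and $N_i=1$.

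**Costs.** An improvement $x_v\ge0$ requires $\psi_v(x_v)$ units of an input, which we call compute, at unit cost $c_v>0$. We assume that $\psi_v(0)=0$ and that $\psi_v'$ is continuous and strictly increasing from $0$ to $\infty$. The polynomial costs of [1] are $\psi_v(x)=x^{k_v}$.

**The prepaid fine-tuning game.** Play has three steps.

1. The firms simultaneously and publicly choose compute prices $\hat c_v>0$. Each pays its supplier an up-front fee, equal to $(c_v-\hat c_v)\psi_v(x_v)$ at the investment that will follow, so that the supplier breaks even.
2. A *rule* maps the prices $\hat c$ to shares $\delta\in[0,1]^n$. The rule may depend on the functions $\psi_v$ but not on $c$.
3. The generalist invests, and then the specialists invest. Revenues are $R_0=\sum_i\delta_i\alpha_i$ and $R_i=(1-\delta_i)\alpha_i$.

Supply contracts are binding, and compute cannot be resold. A fee is sunk whether or not the firms agree, so it shifts utility and the disagreement point equally. Steps 2 and 3 are therefore the game of [1] with cost coefficients $\hat c$ and utilities $U_v=R_v-\hat c_v\psi_v(x_v)$.

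Define the *stakes* $\theta_0=\sum_i\delta_i$ and $\theta_i=1-\delta_i$. A specialist's best improvement does not depend on $x_0$, so backward induction gives
$$\hat c_v\psi_v'(x_v)=\theta_v. \tag{1}$$
Including its fee, firm $v$ earns
$$\Pi_v(\hat c)=R_v-c_v\psi_v(x_v).$$
An *equilibrium* is a pure Nash equilibrium in prices with these payoffs. The *baseline* is the outcome at $\hat c=c$, where nobody prepays.

### 2.1 Efficient Rules

Total surplus is $\sum_v\Pi_v=\sum_v\big(N_vx_v-c_v\psi_v(x_v)\big)$. It is maximized at the *first best* $x^*$, defined by $c_v\psi_v'(x_v^*)=N_v$.

**Definition 2.1 (Efficient rule).** A rule is *efficient* if, for every $c$, it has an equilibrium with investments $x^*$.

No baseline is first best, because $\sum_v\theta_v=n$ while $\sum_vN_v=2n$. Prepayment also achieves nothing under fixed shares, since the price $\hat c_v=c_v$ already leads firm $v$ to maximize its true payoff. Any gain must come from the way the rule responds to prices.

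## 3 Analysis for Polynomial Costs

In this section $n=1$ and $\psi_0(x)=\psi_1(x)=x^k$ with $k\ge2$. We write
$$m=\frac1{k-1},\qquad s=\frac{\alpha_0}{\alpha_1},\qquad t=1-s,\qquad p=1+ms,\qquad q=1+mt.$$
Thus $s$ is the fraction of final performance that the generalist contributes. Proofs are in Appendix A.

### 3.1 Bargaining Solutions as Sharing Curves

The Nash and Kalai–Smorodinsky solutions are complicated functions of the costs, and [1] treats them numerically. They are simple functions of $s$.

**Definition 3.1 (Regular rule).** A *sharing curve* is a continuously differentiable, piecewise $C^2$ function $\sigma:[0,1]\to(0,1)$ with $\sigma'>0$ and $\sigma(1-s)=1-\sigma(s)$. It is *regular* if its elasticity $E(s)=s\sigma'(s)/\sigma(s)$ is nondecreasing and satisfies $E(s)\le1/q$. A rule is *regular* if, for some regular curve, its share satisfies $\delta=\sigma(s)$ at all prices.

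The bound $E\le1/q$ says that a firm's utility at the table never falls when its partner's compute becomes cheaper.

**Proposition 3.1.** *For every $k\ge2$, the egalitarian solution (maximizing $\min(U_0,U_1)$) and the Nash solution (maximizing $U_0U_1$) are regular, with curves*
$$\sigma^{\rm Egal}(s)=\frac{1+ms}{2+m},\qquad \sigma^{\rm Nash}(s)=\frac12\Big(1+\frac1q-\frac1p\Big).$$
*For $k=2$, the Kalai–Smorodinsky solution (the Pareto-optimal share equalizing $U_v/\max U_v$) is regular, with*
$$\sigma^{\rm KS}(s)=\frac{2s(1+s)}{1+4s}\quad\text{for } s\ge\tfrac12 .$$

### 3.2 Equilibrium Prepayment

**Theorem 3.1.** *Under a regular rule, for every $k\ge2$ and all $c_0,c_1>0$, there is exactly one equilibrium. In it:*

1. *both firms prepay, so that $\hat c_v<c_v$;*
2. *neither overinvests, so that $x_v<x_v^*$;*
3. *performance $\alpha_1$ and both firms' payoffs strictly exceed their baseline values.*

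At the baseline, a small discount distorts a firm's investment at second order and improves its share at first order. Its partner gives up some share but is compensated by a better model. Most of the proof goes into showing that these local comparisons determine a unique global equilibrium.

**Corollary 3.1.** *Let $k=2$ and $c_0=c_1$. Under a regular rule with $\beta=\sigma'(1/2)$, each firm invests the fraction $1/(2-\beta)$ of its first-best level. At these costs, no regular rule yields more surplus than Kalai–Smorodinsky.*

The vertical monopoly (utilitarian) solution of [1] maximizes $U_0+U_1$. For quadratic costs it is $\delta=\hat c_1/(\hat c_0+\hat c_1)$, and it behaves differently.

**Proposition 3.2.** *For $k=2$, the vertical monopoly rule has exactly one equilibrium. If $c_0=c_1$, each firm invests $2/3$ of its first-best level. If one cost coefficient is at least $200$ times the other, total surplus is strictly below the baseline.*

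In the latter case the high-cost firm invests more than twice its first-best level in pursuit of a larger share.

### 3.3 Discussion on Bargaining Solutions

With equal quadratic costs, all four solutions choose $\delta=1/2$, with or without prepayment. They nevertheless produce different models, because they would respond differently to a deviation.

| Rule | Price $\hat c_v/c_v$ | Performance | Surplus |
|---|---|---|---|
| Baseline (any of the four) | $1$ | $1/2$ | $3/4$ |
| Egalitarian | $5/6$ | $3/5$ | $21/25$ |
| Nash | $7/9$ | $9/14$ | $171/196$ |
| Vertical monopoly | $3/4$ | $2/3$ | $8/9$ |
| Kalai–Smorodinsky | $2/3$ | $3/4$ | $15/16$ |

*Table 1: Outcomes with equal quadratic costs. Performance and surplus are fractions of the first best.*

## 4 Generalization to Multiple Domain Specialists

We now ask whether some rule closes the remaining gap, for any $n\ge1$. Proofs are in Appendix B.

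### 4.1 The Proportional Rule

Costs are *superquadratic* if each $g_v(x)=\psi_v'(x)/x$ increases strictly from $0$ to $\infty$. Examples are positive combinations of powers greater than $2$, which may differ across firms.

**Proposition 4.1.** *Suppose costs are superquadratic. For each $\hat c$, exactly one $\delta\in(0,1)^n$ induces investments with $\delta_i=\alpha_0/\alpha_i$ for all $i$. This bargain is Pareto-optimal in $[0,1]^n$ for the utilities $U_v$. If every $\psi_v(x)=x^k$ for a common $k>2$, it is also the unique maximizer of $\prod_{i=1}^n\alpha_i$.*

We call the map from $\hat c$ to this bargain the *proportional rule*. It uses only the posted prices, and the agreement it produces is an ordinary revenue share.

**Theorem 4.1.** *Suppose costs are superquadratic. Under the proportional rule, for every $n$ and $c$, there is exactly one equilibrium, and its investments are first best. No coalition of firms can raise its total payoff by changing its prices. The equilibrium prices are*
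$$\hat c_0=\frac{\sum_i\delta_i}{n}\,c_0,\qquad \hat c_i=(1-\delta_i)\,c_i .$$

Each firm prepays exactly the fraction of its cost that matches the fraction of marginal revenue it gives away. For a common exponent, an arbitrator who considers only the product of performances thus leads the firms to maximize total profit.

### 4.2 Uniqueness of the Efficient Rule

**Definition 4.1 (Revealing rule).** A rule is *revealing* if it is continuous, takes values in $(0,1)^n$, and leads to distinct investment vectors at distinct price vectors.

By (1), the last condition says that the shares can be inferred from the investments. The proportional rule, all regular rules and the quadratic vertical monopoly rule are revealing.

**Theorem 4.2.** *An efficient revealing rule satisfies $\delta_i=\alpha_0/\alpha_i$ for all $i$, at all prices. With superquadratic costs, the proportional rule is therefore the only efficient revealing rule. If all costs are quadratic, there is none.*

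### 4.3 Quadratic Costs

The failure at $k=2$ can be severe. With one specialist, the maximum-performance rule of [1] then gives all revenue to the firm with the lower price, and gives ties to $G$. Suppose $c_0=c_1=c$. The winner earns $z-cz^2$ by investing $z$. If $z<1/c$ the loser gains by outbidding it, and if $z>1/c$ the winner prefers to lose. Every equilibrium therefore has zero surplus, although the same rule attains the first best for every $k>2$.

A small guaranteed share repairs the problem.

**Theorem 4.3.** *Suppose all costs are quadratic, and let $0<\varepsilon\le1/9$. The equations*
$$\delta_i=\varepsilon+(1-2\varepsilon)\,\alpha_0/\alpha_i$$
*define a unique rule, which is revealing. For every $n$ and $c$ it has an equilibrium, and every equilibrium attains at least the fraction $1-4\varepsilon^2$ of first-best surplus.*

## 5 Discussion

Bargaining solutions are usually compared by the agreements they select. When firms can prepay, it also matters how those agreements respond to costs. A fixed split cannot be manipulated, and for that reason gives no firm a motive to correct its own underinvestment.

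Our results need public, binding supply contracts. Once shares are fixed, a firm and its supplier would both gain by undoing the discount. Partners who could contract on each other's compute could also share costs directly. Theorem 4.1 shows that unilateral supply contracts make such an agreement unnecessary.

### 5.1 Conclusion

In fine-tuning games with linear revenue, competition for a better bargain can offset the underinvestment that revenue sharing causes. For superquadratic costs, the proportional rule makes the offset exact. We leave open whether Theorem 3.1 extends to Nash bargaining with several specialists, and how much of the gain survives under nonlinear revenue.

## A Section 3 Materials

Write $x=x_0$, $y=x_1$ and $\alpha=x+y$. We describe prices by $a=(k\hat c_0)^{-m}$ and $b=(k\hat c_1)^{-m}$, so the baseline is $(a,b)=(x^*,y^*)$. Note that $0<m\le1$. By (1), $x=a\delta^m$ and $y=b(1-\delta)^m$, and
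$$U_0=\frac{\delta\alpha q}{1+m},\qquad U_1=\frac{(1-\delta)\alpha p}{1+m}.$$
At fixed prices, the envelope theorem gives
$$\frac{dU_0}{d\delta}=\alpha\,\frac{1-q\delta}{1-\delta},\qquad \frac{dU_1}{d\delta}=-\alpha\,\frac{1-p(1-\delta)}{\delta}. \tag{2}$$

### A.1 Sharing curves

**Lemma A.1.** *Let $\sigma$ be regular. For each $(a,b)$, exactly one $\delta$ satisfies $\delta=\sigma(s)$, and the map $a/b\mapsto s$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. At this share, $q\sigma<1$. Every smaller share is strictly worse for $G$, and every larger share is strictly worse for $D$.*

*Proof.* The share $\sigma(s)$ induces the contribution $s$ exactly when
$$\frac ab=\Lambda(s):=\frac st\Big(\frac{1-\sigma}{\sigma}\Big)^m .$$
Since $E<1$ on $(0,1)$,
$$(\log\Lambda)'=\frac{1-mE(s)}s+\frac{1-mE(t)}t>0.$$
The range of $\Lambda$ is $(0,\infty)$, because $\sigma$ is bounded away from $0$ and $1$.

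If $s\le1/2$, then $\sigma\le1/2$ and $q<2$. If $s>1/2$, then $\sigma<s$ because $\sigma/s$ decreases, and $sq\le s(2-s)<1$. Hence $q\sigma<1$, and symmetrically $p(1-\sigma)<1$.

Now fix prices and put $z=\delta/(1-\delta)$. By (2), $dU_0/d\delta$ has the sign of
$$1-mtz=1-\frac{mz}{1+(a/b)z^m},$$
which decreases in $z$. It is positive at $\delta=\sigma$, so $U_0$ is strictly increasing on $[0,\sigma]$. Symmetrically, $U_1$ is strictly decreasing on $[\sigma,1]$. ∎

**Proof of Proposition 3.1.** We repeatedly use the identity
$$sE'/E=1-E+s\sigma''/\sigma'. \tag{3}$$

*Egalitarian.* Here $E=ms/p$ increases, and $msq=ms+m^2st\le p$. The curve is therefore regular. The equation $\delta=p/(p+q)$ gives $U_0=U_1$, and by Lemma A.1 any other share lowers the minimum.

*Nash.* We have $\sigma'=\frac m2(q^{-2}+p^{-2})$ and $\sigma''=m^2(q^{-3}-p^{-3})$. The inequality $E\le1/q$ rearranges to
$$m^2s(1-2s)q\le(1-ms)p^2 .$$
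For $s\ge1/2$ the left side is nonpositive. For $s<1/2$ it is at most $1/4$, while the right side is $(1-m^2s^2)p\ge3/4$.

For $s\ge1/2$ we have $\sigma''\ge0$, so (3) gives $E'\ge0$. For $s<1/2$,
$$-\frac{\sigma''}{\sigma'}=2m\Big(\frac1p-\frac1q\Big)\frac{p^2+pq+q^2}{p^2+q^2}\le\frac{3m^2(1-2s)}{pq}\le\frac{3m(1-2s)}q .$$
Since $1-E\ge mt/q$, (3) gives $sE'/E\ge m(1-4s+6s^2)/q>0$. The curve is regular.

The product $U_0U_1$ vanishes at $\delta\in\{0,1\}$ and is positive in between. By (2), its first-order condition is $1/q-\delta=1/p-(1-\delta)$. This is $\delta=\sigma^{\rm Nash}(s)$, which has one solution.

*Kalai–Smorodinsky* ($m=1$). For $s\ge1/2$,
$$\sigma'=\frac12+\frac3{2(1+4s)^2},\qquad E=\frac s{1+s}+\frac1{1+4s},\qquad 1-qE=\frac{(2s-1)(2s^2+1)}{(1+s)(1+4s)}\ge0,$$
and $E'=(1+s)^{-2}-4(1+4s)^{-2}\ge0$. For $s\le1/2$, symmetry gives
$$\sigma=\frac{1+2st}{5-4s},\qquad \sigma''>0,\qquad 1-qE=\frac{(1-2s)(1+4t^3)}{(5-4s)(1+2st)}\ge0,$$
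so $E'>0$ by (3). The two pieces have the same value and slope at $1/2$, and the curve is regular.

By symmetry assume $a\ge b$, so that the share of Lemma A.1 has $s\ge1/2$. Here $U_0=a\delta^2/2+b\delta(1-\delta)$ has maximum $a/2$, and $U_1=b(1-\delta)^2/2+a\delta(1-\delta)$ has maximum $a^2/(4a-2b)$. The Kalai–Smorodinsky equation is therefore $U_0=(2-b/a)U_1$.

Substituting $b/a=\delta t/((1-\delta)s)$ turns this into $\delta(q+2p+tp/s)=2p$, which is $\delta=\sigma^{\rm KS}(s)$. By Lemma A.1, this share is Pareto-optimal and dominates any other solution of the equation. ∎

### A.2 Equilibrium under a regular rule

**Proof of Theorem 3.1.** Fix $b$. By Lemma A.1, choosing $a$ is the same as choosing $s\in(0,1)$. Then $y=b(1-\sigma)^m$, $\alpha=y/t$ and $x=s\alpha$. Primes denote derivatives in $s$. All functions below are continuous, and differentiable outside a finite set.

Put $h=E(t)=t\sigma'/(1-\sigma)$. By regularity, $h$ is nonincreasing in $s$ and $0<h\le1/p$. Differentiating gives
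$$(\log\alpha)'=\frac{1-mh}t>0,\qquad (\log x)'=\frac{1-msh}{st}\ge\frac1{pst}. \tag{4}$$

*Step 1: marginal revenue.* Let $\mu=(\sigma\alpha)'/x'$. By (4),
$$\mu=\sigma+\omega(1-q\sigma),\qquad\text{where }\ \omega=\frac h{1-msh}\in(0,1]. \tag{5}$$
Since $q\sigma<1$, we have $\sigma<\mu\le1-mt\sigma<1$.

Next, $1/\omega=1/h-ms$ and $h$ is nonincreasing, so $\omega'\le m\omega^2$. Therefore
$$\mu'=\sigma'(1-q\omega)+m\omega\sigma+\omega'(1-q\sigma)\le\sigma'(1-\omega)+m\omega\mu .$$
Now $\sigma'/\mu\le\sigma'/\sigma\le1/(sq)$, and also $m\le1\le1/(sq)$. It follows that
$$\mu'/\mu\le1/(sq). \tag{6}$$

*Step 2: best responses.* We have $\Pi_0'=x'\,[\mu-(x/x^*)^{1/m}]$, which has the sign of $x^*-x/\mu^m$. By (4) and (6),
$$\Big(\log\frac x{\mu^m}\Big)'\ge\frac1{pst}-\frac m{sq}=\frac{1-m^2st}{pqst}>0.$$
Since $\sigma(0)<\mu<1$, the ratio $x/\mu^m$ increases from $0$ to $\infty$. So $G$ has a unique best response, characterized by $x=x^*\mu(s)^m$. Symmetrically, $D$'s is characterized by $y=y^*\mu(t)^m$.

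*Step 3: existence and uniqueness.* An equilibrium must satisfy
$$\frac st\Big(\frac{\mu(t)}{\mu(s)}\Big)^m=\frac{x^*}{y^*},\qquad a=x^*\Big(\frac{\mu(s)}{\sigma(s)}\Big)^m,\qquad b=y^*\Big(\frac{\mu(t)}{\sigma(t)}\Big)^m. \tag{7}$$
Conversely, a solution of (7) has $a/b=\Lambda(s)$ and meets both best-response conditions. By (6), the left side of the first equation has logarithmic derivative at least
$$\frac1{st}-\frac m{sq}-\frac m{tp}=\frac{1-m^2st}{pqst}>0,$$
and its range is $(0,\infty)$. So (7) has exactly one solution. Because $\sigma<\mu<1$, it has $a>x^*>x$ and $b>y^*>y$. This proves claims 1 and 2.

*Step 4: comparison with the baseline.* By (4) and symmetry, $\alpha$ strictly increases in both $a$ and $b$, so performance exceeds its baseline value.

With $b$ fixed, $U_1$ is proportional to $(1-\sigma)^{1+m}p/t$. Hence
$$(\log U_1)'=\frac{1+m}t\Big(\frac1p-h\Big)\ge0,$$
and $U_1$ is nondecreasing in $a$. When $D$ does not prepay, $\Pi_1=U_1$. At the equilibrium $(a,b)$, uniqueness of the best response $b\ne y^*$ therefore gives
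$$\Pi_1(a,b)>\Pi_1(a,y^*)\ge\Pi_1(x^*,y^*).$$
The argument for $G$ is symmetric. ∎

**Proof of Corollary 3.1.** By (7), $s=\sigma=1/2$, so $h=\beta$. Then (5) gives $\mu=1/(2-\beta)$. Each firm invests $\mu x_v^*$ at price $c_v/(2\mu)$, and surplus is the fraction $1-(1-\mu)^2$ of the first best. Regularity requires $\beta=E(1/2)\le2/3$. The egalitarian, Nash and Kalai–Smorodinsky curves have $\beta=1/3$, $4/9$ and $2/3$, respectively. ∎

### A.3 The vertical monopoly rule

**Proof of Proposition 3.2.** Here $\delta=a/(a+b)$. With $b$ fixed, $G$ chooses $\delta\in(0,1)$, invests $x=b\delta^2/(1-\delta)$ and receives $R_0=x+b\delta(1-2\delta)$. Its marginal revenue is
$$\mu(\delta)=\frac{dR_0}{dx}=\frac{P(\delta)}{\delta(2-\delta)},\qquad P(\delta)=1-4\delta+8\delta^2-4\delta^3 .$$
The function $P/\delta^2$ has derivative $-2(1-2\delta+2\delta^3)/\delta^3<0$ and equals $1$ at $\delta=1$. So $\gamma(\delta)=\delta^2/\mu(\delta)$ increases from $0$ to $1$, and $x/\mu=b\gamma/(1-\delta)$ increases from $0$ to $\infty$.

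As in Step 2 above, the best responses are characterized by $x=x^*\mu(\delta)$ and $y=y^*\mu(1-\delta)$. Since $x/y=\delta^2/(1-\delta)^2$, equilibria correspond to solutions of
$$\gamma(\delta)/\gamma(1-\delta)=x^*/y^*=c_1/c_0 .$$
There is exactly one. With equal costs it is $\delta=1/2$, where $\mu=2/3$.

Suppose $c_1/c_0\le1/200$; the other case is symmetric. Then $\gamma(\delta)<1/200<15/2528=\gamma(1/8)$, so $\delta<1/8$. Hence
$$P-2\delta(2-\delta)=1-8\delta+10\delta^2-4\delta^3>0,$$
and $\mu>2$. The loss relative to the first best is at least $x^*(\mu-1)^2/2>x^*/2$. The baseline loses only $x^*y^*/(2(x^*+y^*))<x^*/2$. ∎

## B Section 4 Materials

### B.1 The rules are well defined

We treat two cases together: superquadratic costs with $\varepsilon=0$, and quadratic costs ($g_v\equiv2$) with $0<\varepsilon<1/2$. Put $w=1-2\varepsilon$, $I_0=\{1,\dots,n\}$ and $I_i=\{i\}$. By (1), the shares $\delta_i=\varepsilon+wx_0/\alpha_i$ induce a positive vector $x$ exactly when
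$$\hat c_v\,g_v(x_v)=\frac{\varepsilon N_v}{x_v}+w\sum_{i\in I_v}\frac1{\alpha_i}\qquad\text{for all }v. \tag{8}$$

**Lemma B.1.** *In both cases, (8) defines a homeomorphism $\hat c\mapsto x$ of $(0,\infty)^{n+1}$. With the other prices fixed, $\hat c_v\mapsto x_v$ is a bijection of $(0,\infty)$.*

*Proof.* Equations (8) are the first-order conditions of the strictly concave function
$$F(x)=w\sum_{i=1}^n\log\alpha_i+\sum_v\Big(\varepsilon N_v\log x_v-\hat c_v\int_0^{x_v}g_v\Big).$$
This function tends to $-\infty$ at infinity, so it has a unique maximizer on the closed orthant. The maximizer is positive. Indeed, for $\varepsilon>0$, $F=-\infty$ on the boundary. For $\varepsilon=0$, $\partial F/\partial x_v>0$ wherever $F$ is finite and $x_v=0$.

Conversely, (8) expresses $\hat c$ as a continuous function of $x$. This continuous bijection is a homeomorphism by invariance of domain.

Now freeze $x_v=z>0$. The same argument shows that the other equations, which do not involve $\hat c_v$, have a unique positive solution. Equation $v$ then determines $\hat c_v$. ∎

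### B.2 The proportional rule

**Proof of Proposition 4.1.** Existence and uniqueness follow from Lemma B.1. Let $\tilde\delta\neq\delta$ be another bargain, and mark its outcomes with tildes.

*Product of performances.* With a common exponent, $\tilde x_v/x_v=(\tilde\theta_v/\theta_v)^m$, where $m=1/(k-1)<1$. Using $\delta_i=x_0/\alpha_i$ and the strict concavity of $z^m$,
$$\sum_{i=1}^n\frac{\tilde\alpha_i}{\alpha_i}=\sum_v\theta_v\Big(\frac{\tilde\theta_v}{\theta_v}\Big)^m<\sum_v\big[\theta_v+m(\tilde\theta_v-\theta_v)\big]=n .$$
By the AM–GM inequality, $\prod_i\tilde\alpha_i<\prod_i\alpha_i$.

*Pareto optimality.* Let $X_v(\theta)$ solve (1) at stake $\theta$, and let $A_v(\theta)=\int_0^\theta X_v$. Then
$$U_0=A_0(\theta_0)+\sum_i\delta_iX_i(\theta_i),\qquad U_i=A_i(\theta_i)+\theta_iX_0(\theta_0).$$
The ratio $X_v(\theta)/\theta=1/(\hat c_vg_v(X_v(\theta)))$ decreases. Hence:

- if $\tilde\theta_v\ge\theta_v$, then $\tilde x_v\le x_v\tilde\theta_v/\theta_v$;
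- if $\tilde\theta_v\le\theta_v$, then $A_v(\tilde\theta_v)-A_v(\theta_v)\le x_v(\tilde\theta_v^2-\theta_v^2)/(2\theta_v)$.

Put $u_i=\tilde\delta_i/\delta_i$, and recall that $x_0=\delta_i\alpha_i$ and $x_i=\theta_i\alpha_i$.

Suppose first that some $u_i>1$, and choose $i$ with $u_i$ largest. Then $\tilde\theta_0\le u_i\theta_0$, so $\tilde x_0\le u_ix_0=\tilde\delta_i\alpha_i$. Specialist $i$ loses, because
$$\tilde U_i-U_i\le\alpha_i\Big[\frac{\tilde\theta_i^2-\theta_i^2}2+\tilde\theta_i\tilde\delta_i-\theta_i\delta_i\Big]=\frac{\alpha_i}2\big(\delta_i^2-\tilde\delta_i^2\big)<0 .$$
Otherwise every $u_i\le1$, and some $u_i<1$. Cauchy–Schwarz gives $\tilde\theta_0^2/\theta_0\le\sum_i\delta_iu_i^2$. The generalist loses, because
$$\tilde U_0-U_0\le x_0\sum_i\Big[\frac{\delta_i(u_i^2-1)}2+u_i(1-\delta_iu_i)-(1-\delta_i)\Big]=x_0\sum_i(u_i-1)\Big(1-\frac{\delta_i(1+u_i)}2\Big)<0 .\qquad∎$$

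**Proof of Theorem 4.1.** At every price vector, the proportional rule gives $R_v=N_vx_v$. Hence $\Pi_v=N_vx_v-c_v\psi_v(x_v)$, which is uniquely maximized at $x_v^*$.

By Lemma B.1, firm $v$ can reach $x_v^*$ whatever the other prices are. So $\hat c$ is an equilibrium exactly when it induces $x^*$, and exactly one $\hat c$ does. There every firm has its largest payoff over all price vectors, so no coalition can gain. Dividing (1) by $c_v\psi_v'(x_v^*)=N_v$ gives the prices. ∎

### B.3 Uniqueness

**Proof of Theorem 4.2.** The argument adapts the standard uniqueness proof for Groves schemes [15].

Take any $\hat c$, with investments $x$. These investments are first best for the costs $c_v=N_v/\psi_v'(x_v)$. By efficiency, some equilibrium for those costs induces $x$. The rule is revealing, so that equilibrium is $\hat c$ itself.

Let $T_v=R_v-N_vx_v$. Fix the prices of all firms except $v$, and compare two prices for $v$, with outcomes $(x_v,T_v)=(z,T)$ and $(\tilde z,\tilde T)$. The first is a best response when $c_v=N_v/\psi_v'(z)$. Together with convexity, this gives
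$$\tilde T-T\le\frac{N_v}{\psi_v'(z)}\big[\psi_v(\tilde z)-\psi_v(z)-\psi_v'(z)(\tilde z-z)\big]\le\frac{N_v}{\psi_v'(z)}\big(\psi_v'(\tilde z)-\psi_v'(z)\big)(\tilde z-z).$$
The same bound holds with the two prices exchanged. So $T$ is a function of $z$ with derivative zero. The rule is continuous, so $z$ ranges over an interval, and $T_v$ does not depend on $\hat c_v$.

Now let $\hat c_v\to\infty$. By (1), $x_v\to0$. Since $T_v\ge-N_vx_v$, we conclude that $T_v\ge0$. This holds for every firm at all prices. But $\sum_vT_v=0$, so every $T_v$ vanishes, and $\delta_i=x_0/\alpha_i$.

For quadratic costs, this identity and (1) give $2\hat c_i=1/\alpha_i$ and $2\hat c_0=\sum_i1/\alpha_i$. Thus $\hat c_0=\sum_i\hat c_i$, which cannot hold at all prices. ∎

### B.4 Quadratic costs

**Proof of Theorem 4.3.** By Lemma B.1, the rule is well defined and revealing. We may treat firm $v$ as choosing $x_v$ while the other equations in (8) continue to hold. The other investments vary smoothly with $x_v$, since $F$ has a negative definite Hessian. Revenues are
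$$R_0=(1-\varepsilon)nx_0+\varepsilon\sum_jx_j,\qquad R_i=(1-\varepsilon)x_i+\varepsilon x_0 .$$
Let $\mu_v=N_v^{-1}\,dR_v/dx_v$ along firm $v$'s deviations. We claim that
$$w\le\mu_v\le1\qquad\text{and}\qquad\Big|\frac{d\mu_v}{d\log x_v}\Big|<w. \tag{9}$$
Write $s_j=x_0/\alpha_j$, $t_j=1-s_j$ and $L=1/(2\sqrt\varepsilon)$. We use the bound $wz/(wz^2+\varepsilon)\le L$ for $z\ge0$.

*The generalist.* While $\hat c_j$ is fixed, equation $j$ of (8) gives
$$\frac{dx_j}{dx_0}=-\kappa_j,\qquad \kappa_j=\frac{wt_j^2}{wt_j^2+\varepsilon}.$$
Let primes denote $d/d\log x_0$. Then $(\log t_j)'=-s_j(1+\kappa_js_j/t_j)$, so
$$|(\log t_j)'|\le L+1,\qquad |t_j'|\le1. \tag{10}$$
Now $\mu_0=1-\varepsilon-\frac\varepsilon n\sum_j\kappa_j$ lies in $[w,1]$. Since $\kappa_j'=2\kappa_j(1-\kappa_j)(\log t_j)'$, we also have $|\mu_0'|\le\varepsilon(L+1)/2<w$.

*Specialist $i$.* While all other prices are fixed, equation $0$ of (8) gives
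$$\frac{dx_0}{dx_i}=-\lambda,\qquad \lambda=\frac{ws_i^2}{ws_i^2+K},\qquad K=\varepsilon+\sum_{j\ne i}K_j,$$
where
$$K_j=\varepsilon+ws_j^2(1-\kappa_j)=\varepsilon\,\frac{w(s_j^2+t_j^2)+\varepsilon}{wt_j^2+\varepsilon}.$$
By (10) and $s_j^2+t_j^2\ge1/2$, we have $|(\log K_j)'|\le4+2(L+1)$. Hence $|(\log K)'|\le2L+6$. Since $K\ge\varepsilon$,
$$\Big|\frac{d\log x_0}{d\log x_i}\Big|=\frac{\lambda t_i}{s_i}\le L,\qquad \Big|\frac{d\log s_i}{d\log x_i}\Big|\le L+1 .$$
Now $\mu_i=1-\varepsilon-\varepsilon\lambda$ lies in $[w,1]$. Using $\lambda/(1-\lambda)=ws_i^2/K$ and $\lambda(1-\lambda)\le1/4$,
$$\Big|\frac{d\mu_i}{d\log x_i}\Big|\le\frac\varepsilon4\big[2(L+1)+L(2L+6)\big]=\frac18+\sqrt\varepsilon+\frac\varepsilon2<\frac79\le w .$$
This proves (9).

*Equilibria.* We have $d\Pi_v/dx_v=N_v(\mu_v-x_v/x_v^*)$. By (9), $x_v/\mu_v$ increases strictly from $0$ to $\infty$. So firm $v$ is best responding exactly when $x_v=\mu_vx_v^*$.

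The formulas above express each $\mu_v$ as a continuous function of $x$. The map $x\mapsto(\mu_v(x)x_v^*)_v$ sends the box $\prod_v[wx_v^*,x_v^*]$ into itself, so it has a fixed point by Brouwer's theorem. The corresponding prices are an equilibrium.

In any equilibrium,
$$N_vx_v-c_vx_v^2=\big(1-(1-\mu_v)^2\big)\big(N_vx_v^*-c_v(x_v^*)^2\big),$$
and $0\le1-\mu_v\le2\varepsilon$. Summing over $v$ gives the bound. ∎
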